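# Simple combinatorial algorithms for skew-bisubmodular function minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujishige and Tanigawa (Math Program 171:87–114, 2018) gave two combinatorial algorithms for minimizing a normalized skew-bisubmodular function on $n$ elements. For integer-valued functions with maximum $M$, the first uses $\mathrm O(\beta^2n^5\log\beta nM)$ function evaluations and arithmetic operations, where $\beta$ is the largest skew ratio. For real-valued functions, the second runs in $\mathrm O(n^2(\beta^2n^5\,\mathbf{EO}\log\beta n+\mathbf{SFM}(n)))$ time, where $\mathbf{EO}$ and $\mathbf{SFM}(n)$ are the costs of one evaluation and of one ordinary submodular function minimization. We give a short proof of both bounds, in the same generality and with the same dependence on $\beta$. Our first algorithm repeats a single rearrangement of orderings and needs no flows or augmenting paths. The second combines it with 2-satisfiability and with submodular function minimization on one orthant at a time.

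**Keywords** Skew-bisubmodular functions · Submodular functions · Combinatorial algorithms · Potential functions

**Mathematics Subject Classification** 90C27 · 68W40

## 1 Introduction

Bisubmodular functions go back to Bouchet [2] and to Chandrasekaran and Kabadi [3]. Combinatorial algorithms for minimizing them were obtained by Fujishige and Iwata [6] and by McCormick and Fujishige [14], who extended the submodular function minimization algorithm of Iwata, Fleischer and Fujishige [11]. The wider class of skew-bisubmodular functions arose in the work of Huber, Krokhin and Powell [10] on valued constraint satisfaction. Huber and Krokhin [9] minimized such functions by the ellipsoid method. Fujishige, Tanigawa and Yoshida [8] allowed the skew to vary from element to element and proved a min–max theorem.

Let $f$ be skew-bisubmodular in this general sense, on a ground set of size $n$, with $f(\emptyset)=0$ and largest skew ratio $\beta\ge1$ (see Sect. 2). Fujishige and Tanigawa [7] proved that a minimizer of $f$ can be found combinatorially

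- with $\mathrm O(\beta^2n^5\log\beta nM)$ function evaluations and arithmetic operations, if $f$ is integer-valued and $M=\max f$;
- in $\mathrm O(n^2(\beta^2n^5\,\mathbf{EO}\log\beta n+\mathbf{SFM}(n)))$ time, if $f$ is real-valued.

Following [7], we charge unit cost for an arithmetic operation and call these bounds weakly and strongly polynomial. Both are polynomial in $\beta$ rather than in $\log\beta$.

In this paper we prove the same two bounds by simpler algorithms. The proof in [7] has to overcome two difficulties, and we treat them as follows.

1. Flows on signed elements lose their symmetry in the skew case. In [7] this is handled by augmenting path-sequences, two exchange procedures, and a count of active pairs and triples. We keep no flow. Our only operation splits each ordering at a threshold and moves one part to the end, reversing its signs if the threshold is negative. One potential function, which absorbs the skew, bounds the number of operations.
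2. Strongly connected components of the graph of known implications cannot be aggregated in an obvious way. In [7] a submodular function is minimized on each component, and the resulting convex combinations are concatenated. We minimize once over a whole orthant, which is supplied by 2-satisfiability. No concatenation is needed, and the graph needs no closure rules beyond skew-symmetry.

Several ingredients come from earlier work. Maintaining a convex combination of greedy vectors is due to Cunningham [4]. For submodular functions, Iwata and Orlin [12] choose a threshold in a gap between coordinates, move a block of an ordering, and measure progress by a quadratic potential. Our Sect. 3 borrows these three ideas but not their distance labels. The scheme of Sect. 4, which learns one implication from each approximate solution, originates in [11]; see [7,14] for signed versions and [5,13] for later uses. Obtaining the starting point from ordinary submodular function minimization is an idea of [7].

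We use three results without proof: the algorithmic form of Carathéodory's theorem, the 2-satisfiability algorithm [1], and ordinary submodular function minimization [15]. The first and the last are also used in [7]. We rely on no earlier theorem about bisubmodular or skew-bisubmodular functions.

Section 2 fixes notation and proves two lemmas on greedy vectors. Section 3 gives the weakly polynomial algorithm, and Sect. 4 derives the strongly polynomial one from its main routine.

## 2 Definitions and preliminaries

Let $V$ be a set of $n\ge1$ elements and let $E=\{v^+,v^-\mid v\in V\}$. The opposite copy of $e\in E$ is written $\bar e$, and $\bar Z=\{\bar e\mid e\in Z\}$. A set $Z\subseteq E$ is *consistent* if $Z\cap\bar Z=\emptyset$. The family of consistent sets is denoted by $3^V$, and its maximal members are called *orthants*.

We are given $\alpha\colon E\to\mathbb R_{>0}$, where, as in [7], the signs are named so that $\alpha(v^+)\ge\alpha(v^-)$. Put
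$$\rho(e)=\alpha(\bar e)/\alpha(e),\qquad \beta=\max_{e\in E}\rho(e).$$
Then $\rho(e)\rho(\bar e)=1$ and $1/\beta\le\rho(e)\le\beta$.

For $X,Y\in3^V$ and $t\in[0,1)$, obtain $X\sqcup_tY$ from $X\cup Y$ as follows. Whenever both $v^+$ and $v^-$ are present, remove $v^-$, and remove $v^+$ as well unless $\rho(v^+)\le t$. In particular, both are removed when $t<1/\beta$.

**Definition 1** A function $f\colon3^V\to\mathbb R$ is *$\alpha$-bisubmodular* if
$$f(X)+f(Y)\ge f(X\cap Y)+\int_0^1f(X\sqcup_tY)\,dt\qquad(X,Y\in3^V).\tag{1}$$

The integrand is a step function, and writing the integral as a sum gives the definition in [7,8]. We assume $f(\emptyset)=0$ throughout. Logarithms in time bounds are understood to be at least one.

For $R\in3^V$, the *contraction* $f_R(Z)=f(R\cup Z)-f(R)$ is defined on the consistent subsets of $E\setminus(R\cup\bar R)$. It satisfies (1), and so does the restriction of $f$ to a smaller ground set.

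Write $\Delta(e\mid Z)=f(Z\cup\{e\})-f(Z)$ for $Z\in3^V$ with $e,\bar e\notin Z$. On the subsets of an orthant, (1) is ordinary submodularity. Hence
$$\Delta(e\mid X)\ge\Delta(e\mid Y)\qquad(X\subseteq Y).\tag{2}$$
Applying (1) to $Z\cup\{v^+\}$ and $Z\cup\{v^-\}$ gives $\rho(v^+)\Delta(v^+\mid Z)+\Delta(v^-\mid Z)\ge0$. For $e$ of either sign, this reads
$$\Delta(\bar e\mid Z)\ge-\rho(e)\Delta(e\mid Z).\tag{3}$$

All our vectors lie in the $n$-dimensional space of $x\in\mathbb R^E$ satisfying
$$x(\bar e)=-\rho(e)x(e)\qquad(e\in E).\tag{4}$$
Write $x(Z)=\sum_{e\in Z}x(e)$. The *deficit* of $e$ is $d_x(e)=\max\{0,-x(e)\}$, and $\|x\|=\sum_{e\in E}d_x(e)$. At most one of $e,\bar e$ has a positive deficit.

An *ordering* is a list $L=(e_1,\dots,e_n)$ of the elements of an orthant. Its *greedy vector* $y$ is determined by (4) and $y(e_j)=\Delta(e_j\mid\{e_1,\dots,e_{j-1}\})$. Thus $y(Z)=f(Z)$ for every initial segment $Z$ of $L$. Let $\mathrm P(f)$ be the convex hull of all greedy vectors.

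**Lemma 1** *Let $y$ be the greedy vector of $(e_1,\dots,e_n)$. Let $(u_1,\dots,u_k)$ be a subsequence of $(e_1,\dots,e_n,\bar e_n,\dots,\bar e_1)$ whose terms form a consistent set. Then $\Delta(u_i\mid\{u_1,\dots,u_{i-1}\})\ge y(u_i)$ for every $i$.*

*Proof* Let $u_i\in\{e_j,\bar e_j\}$, and put $U=\{u_1,\dots,u_{i-1}\}$ and $S=\{e_1,\dots,e_{j-1}\}$. If $u_i=e_j$, then $U\subseteq S$ and (2) applies. If $u_i=\bar e_j$, then $U$ contains none of $\bar e_1,\dots,\bar e_j,e_j$. So $U\cup S$ is consistent, and (2) and (3) give
$$\Delta(\bar e_j\mid U)\ge\Delta(\bar e_j\mid U\cup S)\ge-\rho(e_j)\Delta(e_j\mid U\cup S)\ge-\rho(e_j)\Delta(e_j\mid S)=y(\bar e_j).\qquad\square$$

Every consistent set can be listed as such a subsequence. Summing over $i$ and taking convex combinations, we recover the weak duality known from [8]:
$$f(Z)\ge x(Z)\ge-\sum_{e\in Z}d_x(e)\ge-\|x\|\qquad(x\in\mathrm P(f),\ Z\in3^V).\tag{5}$$
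Accordingly we define $\operatorname{gap}_f(x)=\|x\|+\min f\ge0$.

Let $L$ be an ordering of an orthant $O$, and partition $O$ into $A$ and $B$. We define two new orderings, both of which begin with the elements of $A$ in the order of $L$.

- The *shift* of $L$ at $(A,B)$ continues with the elements of $B$ in the order of $L$.
- The *flip* of $L$ at $(A,B)$ continues with the opposites of the elements of $B$, in the reverse order.

**Lemma 2** *Let $y$ be the greedy vector of $L$, and $y'$ that of its shift or flip at $(A,B)$. Then $y'\ge y$ on $A$, $y'\le y$ on $B$, and*
$$y'(A)-y(A)\le y(B)-y'(B),$$
*with equality for the shift.*

*Proof* In the shift, elements of $A$ can only lose predecessors and elements of $B$ can only gain them, so (2) gives the first two claims. For the flip, Lemma 1 gives $y'\ge y$ on $A\cup\bar B$, and then $y'\le y$ on $B$ by (4). Finally, $y'(O)\le f(O)=y(O)$ by (5). Equality holds for the shift, which is an ordering of $O$. $\square$

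## 3 Weakly polynomial algorithm

This section gives a routine REFINE that repeatedly halves an upper bound on $\operatorname{gap}_f(x)$. The function $f$ may be real-valued, except in Theorem 2. The parameters $n$ and $\beta$ are needed only as upper bounds on $|V|$ and $\rho$, so they need not be changed for a restriction or contraction.

### 3.1 Algorithm description

We maintain a convex combination $x=\sum_{i\in J}\lambda_iy_i$ with $|J|\le2n+2$, where $y_i$ is the greedy vector of an ordering $L_i$ of an orthant $O_i$. The *height* of $e\in E$ is
$$h(e)=d_x(e)-d_x(\bar e).$$
Since $h(\bar e)=-h(e)$, at most $n$ heights are positive and at most $n$ are negative.

A scaling phase has a parameter $\eta>0$, and we put $\delta=\eta/(4(n+1))$. The phase applies the following procedure alternately to the intervals $I=(-\eta,0)$ and $I=(\eta,2\eta)$.

**Algorithm 1** Sweep$(I)$

1. Cut $I$ into $n+1$ open intervals of length $4\delta$. Choose one that contains no height, and let $\theta$ be its midpoint.
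2. For each $i\in J$, put $A_i=\{e\in O_i\mid h(e)>\theta\}$ and $B_i=O_i\setminus A_i$. Let $L_i'$ be the shift of $L_i$ at $(A_i,B_i)$ if $\theta>0$, and the flip if $\theta<0$. Compute its greedy vector $y_i'$ and $\ell_i=y_i(B_i)-y_i'(B_i)\ge0$.
3. If $\sum_i\lambda_i\ell_i\le\delta/\beta$, put $\mu_i=\lambda_i$ for all $i$ and call the sweep *saturating*. Otherwise raise the numbers $\mu_i$ from $0$ to $\lambda_i$, one after another, and stop when $\sum_i\mu_i\ell_i=\delta/\beta$.
4. For each $i$, move weight $\mu_i$ from $L_i$ to $L_i'$, so that $x$ becomes $x+\sum_i\mu_i(y_i'-y_i)$. Discard orderings of weight zero.
5. If $|J|>2n+2$, express $x$ by at most $n+1$ of the current orderings.

Step 5 is the usual Carathéodory reduction, which takes $\mathrm O(n^3)$ operations by Gaussian elimination.

A sweep with $\theta<0$ gives the elements of large deficit the correct sign in each ordering. A sweep with $\theta>0$ brings them to the front. A phase ends when both have been carried out in full.

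**Algorithm 2** REFINE$(f,x,\gamma,\varepsilon)$

*Input:* $x\in\mathrm P(f)$, represented as above, and $\gamma>\varepsilon>0$ with $\operatorname{gap}_f(x)\le\gamma$.

1. Put $\eta=\gamma/(4n)$.
2. Perform Sweep$((-\eta,0))$ and then Sweep$((\eta,2\eta))$. Repeat this pair until both sweeps of a pair are saturating.
3. Put $W=\{e\in E\mid h(e)>\theta\}$, where $\theta$ is the threshold of the last sweep.
4. Halve $\gamma$. If $\gamma\le\varepsilon$, return $W$ and $x$. Otherwise go to Step 1.

### 3.2 Analysis

We imagine that Step 4 of Sweep moves the weight continuously, for one index $i$ at a time.

**Lemma 3** *During a sweep, every height stays within $\delta$ of its initial value. In particular, it stays on the same side of $\theta$, at distance at least $\delta$.*

*Proof* By Lemma 2, the move for index $i$ changes $x(e)$ by at most $\mu_i\ell_i$ for each $e\in O_i$. As a function of $x(e)$, the height $h(e)=-h(\bar e)$ is continuous and piecewise linear, with slopes $-1$ and $-\rho(e)$. So each height changes by at most $\beta\sum_i\mu_i\ell_i\le\delta$ in total. Initially it is at distance at least $2\delta$ from $\theta$. $\square$

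**Lemma 4** *At the end of a phase, $W$ is consistent and $f(W)+\|x\|\le2n\eta$.*

*Proof* Let $\theta'<0<\theta$ be the thresholds of the last two sweeps. The set $W$ is consistent because $\theta>0$. By Lemma 3, it was already the set of elements higher than $\theta$ between these two sweeps.

Let $e\in W$. Before the first of the two sweeps we had $h(e)>\theta-\delta>\eta$, and hence $h(\bar e)<\theta'<h(e)$. In that sweep, therefore, $e\in A_i$ or $\bar e\in B_i$ for every $i$. In both cases $e$ occurs in the flip $L_i'$. As the sweep was saturating, every ordering contained $W$ after it.

The second sweep thus had $A_i=W$ for all $i$. As it too was saturating, $W$ is now an initial segment of every ordering. Hence $f(W)=x(W)=-\sum_{e\in W}d_x(e)$, and
$$f(W)+\|x\|=\sum_{e\notin W}d_x(e)\le n\theta\le2n\eta.\qquad\square$$

To count the sweeps in a phase, we use the potential
$$\Phi(x)=\sum_{e\in E}\int_0^{d_x(e)}s_e(\tau)\,d\tau,\qquad s_e(\tau)=\begin{cases}\rho(e)\tau/\beta&(0\le\tau\le\eta),\\ \min\{\tau,2\eta\}&(\tau>\eta).\end{cases}$$
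Each $s_e$ is nonnegative and nondecreasing, and equals $2\eta$ for $\tau\ge2\eta$. Since at most $n$ deficits are positive,
$$2\eta(\|x\|-2n\eta)\le\Phi(x)\le2\eta\|x\|.\tag{6}$$

**Lemma 5** *No sweep increases $\Phi$, and a non-saturating sweep decreases it by at least $2\delta^2/\beta^2$.*

*Proof* By (4), the terms of $\Phi$ belonging to $e$ and $\bar e$ together form a continuous function of $x(e)$. Outside finitely many points its derivative is $-\pi_e(h(e))$, where
$$\pi_e(\tau)=\begin{cases}s_e(\tau)&(\tau\ge0),\\-\rho(e)\,s_{\bar e}(-\tau)&(\tau<0).\end{cases}$$
The function $\pi_e$ is nondecreasing. Moreover, on $I$ it does not depend on $e$. Indeed, $\pi_e(\tau)=\kappa\tau$ for $\tau\in I$, with $\kappa=1$ if $I=(\eta,2\eta)$ and $\kappa=1/\beta$ if $I=(-\eta,0)$.

Consider the move for index $i$, and put $g_i=y_i'(A_i)-y_i(A_i)$. By Lemmas 2 and 3, the coordinates in $A_i$ rise while their heights are at least $\theta+\delta$. Those in $B_i$ fall while their heights are at most $\theta-\delta$. Since $\theta\pm\delta\in I$, the potential decreases by at least
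$$\kappa\mu_i\bigl((\theta+\delta)g_i-(\theta-\delta)\ell_i\bigr).$$
If $\theta>0$, then $g_i=\ell_i$ by Lemma 2. If $\theta<0$, then $g_i\le\ell_i$ and $\theta+\delta<0$. In both cases $(\theta+\delta)g_i\ge(\theta+\delta)\ell_i$, so the decrease is at least $2\kappa\delta\mu_i\ell_i\ge0$. Now sum over $i$. We have $\kappa\ge1/\beta$, and $\sum_i\mu_i\ell_i=\delta/\beta$ in a non-saturating sweep. $\square$

**Theorem 1** *Let $f\colon3^V\to\mathbb R$ be $\alpha$-bisubmodular with $f(\emptyset)=0$, and let $\gamma>\varepsilon>0$. Suppose that $x\in\mathrm P(f)$ is given by at most $2n+2$ orderings and satisfies $\operatorname{gap}_f(x)\le\gamma$. Then* REFINE$(f,x,\gamma,\varepsilon)$ *returns $W\in3^V$ and $z\in\mathrm P(f)$ with $f(W)+\|z\|\le\varepsilon$. It uses $\mathrm O(\beta^2n^5\log(\gamma/\varepsilon))$ function evaluations and arithmetic operations.*

*Proof* By Lemma 4, a phase ends with $\operatorname{gap}_f(x)\le f(W)+\|x\|\le\gamma/2$. This proves the claim about the output. It also shows that each of the $\lceil\log_2(\gamma/\varepsilon)\rceil$ phases starts with $\operatorname{gap}_f(x)\le\gamma=4n\eta$.

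By (5) and (6), the potential starts the phase at most $2\eta(4n\eta-\min f)$ and never falls below $2\eta(-2n\eta-\min f)$. It therefore drops by at most $12n\eta^2$. By Lemma 5, the phase has at most
$$\frac{12n\eta^2}{2\delta^2/\beta^2}=96\beta^2n(n+1)^2$$
non-saturating sweeps. Every pair of sweeps but the last contains one, so the phase has $\mathrm O(\beta^2n^3)$ sweeps.

Steps 1–4 of a sweep take $\mathrm O(n^2)$ evaluations and operations. They increase $|J|$ by at most one, because $0<\mu_i<\lambda_i$ holds for at most one $i$. Consecutive reductions in Step 5 are thus more than $n$ sweeps apart. Hence a phase costs $\mathrm O(\beta^2n^5)$. $\square$

**Theorem 2** *Let $f\colon3^V\to\mathbb Z$ be $\alpha$-bisubmodular with $f(\emptyset)=0$, and let $M=\max f$. A minimizer of $f$ can be found by at most one call to* REFINE*, with $\mathrm O(\beta^2n^5\log\beta nM)$ function evaluations and arithmetic operations.*

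*Proof* Take any greedy vector $y$. If $\|y\|<1$, then $\emptyset$ is a minimizer by (5) and integrality. Otherwise call REFINE$(f,y,\|y\|,1/2)$, which is allowed since $\min f\le0$. By (5), its output satisfies $f(W)\le\min f+1/2$, so $W$ is a minimizer. Finally, $-y(e)=\rho(\bar e)y(\bar e)\le\rho(\bar e)f(\{\bar e\})\le\beta M$ for every $e$. Hence $\|y\|\le\beta nM$, and Theorem 1 gives the bound. $\square$

## 4 Strongly polynomial algorithm

We now let $f$ be real-valued. Each round of the algorithm finds a minimizer, deletes an element of $V$ that no minimizer uses, or learns an implication obeyed by all minimizers. The parameters $n$ and $\beta$ keep their initial values.

### 4.1 Conditioning graph

Let $H$ be a digraph on $E$. A set is *closed* if no arc leaves it. We write $R(e)$ for the set of vertices reachable from $e$, including $e$ itself. We call $H$ a *conditioning graph* if

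- **(H1)** whenever $(e,u)$ is an arc, so is $(\bar u,\bar e)$;
- **(H2)** every minimizer of $f$ is closed.

By (H1), $H$ is the implication graph of a 2-satisfiability instance, with a clause $\bar e\vee u$ for each arc $(e,u)$. The satisfying assignments are the closed orthants.

**Lemma 6** (Aspvall, Plass and Tarjan [1]) *Given a digraph on $E$ satisfying* (H1)*, one can find in linear time either a closed orthant or an element $v$ such that $v^+$ and $v^-$ are reachable from each other.*

In the second case no consistent closed set contains $v^+$ or $v^-$. Deleting $v$ from $V$ and both copies from $H$ then preserves the set of minimizers, as well as (H1) and (H2).

### 4.2 Parameter $\omega$

Let $O$ be a closed orthant. On the subsets of $O$, $f$ is an ordinary submodular function, so the following applies.

**Lemma 7** (Schrijver [15]) *A combinatorial strongly polynomial algorithm computes $m=\min\{f(Z)\mid Z\subseteq O\}$ together with a convex combination $x$ of the greedy vectors of at most $n$ orderings of $O$ such that $\sum_{e\in O}\min\{0,x(e)\}=m$.*

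As in [7], $\mathbf{SFM}(n)$ denotes the time for this computation. Since $x(O)=f(O)$, we have
$$\omega:=f(O)-m=\sum_{e\in O}\max\{0,x(e)\}.\tag{7}$$
This number sets the scale of the round.

### 4.3 Algorithm description

The algorithm rests on three lemmas, which we prove in Sect. 4.4. In all three, $H$ is a conditioning graph and $O,m,x,\omega$ are as above.

**Lemma 8** *If $\omega=0$, then $O$ minimizes $f$. If $\omega>0$, then some $e\in O$ satisfies $f(R(e))\ge m+\omega/n$.*

Suppose that $\omega>0$. Fix such an $e$, and put $R=R(e)\subseteq O$ and $\varepsilon=\omega/(2n^2)$. Delete the elements of $R$ from each ordering that represents $x$. With the same weights, the shortened orderings represent a point $x'\in\mathrm P(f_R)$.

**Lemma 9** *We have $\operatorname{gap}_{f_R}(x')\le2\beta\omega$.*

**Lemma 10** *Let $z\in\mathrm P(f_R)$ satisfy $\operatorname{gap}_{f_R}(z)\le\varepsilon$. Update $H$ as follows.*

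- (a) *If $d_z(u)>\varepsilon$ for some $u$, choose one such $u$ and add the arcs $(e,u)$ and $(\bar u,\bar e)$.*
- (b) *Otherwise add the arc $(e,\bar e)$.*

*Then $H$ gains a new arc and remains a conditioning graph.*

**Algorithm 3** Minimize$(f)$

Start with the graph $H$ on $E$ that has no arcs, and repeat the following round.

1. If $V=\emptyset$, return $\emptyset$.
2. Apply Lemma 6. If it gives an element $v$, delete $v$ and start the next round. Otherwise let $O$ be the closed orthant.
3. Compute $m$, $x$ and $\omega$. If $\omega=0$, return $O$.
4. Choose $e$ as in Lemma 8, and form $R$ and $x'$.
5. Let $z$ be the vector returned by REFINE$(f_R,x',2\beta\omega,\omega/(2n^2))$. Update $H$ as in Lemma 10.

If $R=O$, then $f_R$ has an empty ground set, $z$ is the empty vector, and case (b) applies.

**Theorem 3** *Let $f\colon3^V\to\mathbb R$ be $\alpha$-bisubmodular with $f(\emptyset)=0$. Then* Minimize$(f)$ *finds a minimizer of $f$ in*
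$$\mathrm O\bigl(n^2(\beta^2n^5\,\mathbf{EO}\log\beta n+\mathbf{SFM}(n))\bigr)$$
*time, where $\mathbf{EO}$ is the time for one evaluation of $f$.*

*Proof* By Lemma 9 and Theorem 1, the vector $z$ satisfies the hypothesis of Lemma 10. So $H$ is always a conditioning graph, and deletions do not change the set of minimizers. The output is correct trivially in Step 1, and by Lemma 8 in Step 3.

Every round but the last deletes an element or adds a new arc, and an arc disappears only together with one of its ends. Hence there are $\mathrm O(n^2)$ rounds. A round makes at most one submodular function minimization and at most one call to REFINE, with $\gamma/\varepsilon=4\beta n^2$. Its remaining work takes $\mathrm O(n^2\mathbf{EO}+n^3)$ time. Theorem 1 now gives the bound. $\square$

### 4.4 Proofs of Lemmas 8, 9, and 10

Let $x$ be any convex combination of greedy vectors of orderings of a single orthant $O$. From $x(O)=f(O)$ and (4) we get
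$$f(O)+\|x\|=\sum_{u\in O}(1+\rho(u))\max\{0,x(u)\}\le2\beta\sum_{u\in O}\max\{0,x(u)\}.\tag{8}$$

*Proof of Lemma 8* If $\omega=0$, then (7) and (8) give $f(O)=-\|x\|$, so $O$ is a minimizer by (5).

For the second claim, $f-m$ is nonnegative and submodular on the subsets of $O$, and hence subadditive. Since $O$ is closed, it is the union of the sets $R(e)$ with $e\in O$. Therefore $\omega\le\sum_{e\in O}(f(R(e))-m)$, and some term is at least $\omega/n$. $\square$

*Proof of Lemma 9* Let $u\in O\setminus R$, and let $S$ be its set of predecessors in one of the orderings. For $f_R$ and the shortened ordering, the greedy value of $u$ is $\Delta(u\mid S\cup R)\le\Delta(u\mid S)$. Thus $x'\le x$ on $O\setminus R$. Applying (8) to $f_R$ and then using (7), we obtain
$$\operatorname{gap}_{f_R}(x')\le f_R(O\setminus R)+\|x'\|\le2\beta\sum_{u\in O\setminus R}\max\{0,x'(u)\}\le2\beta\omega.\qquad\square$$

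*Proof of Lemma 10* Both updates preserve (H1). The arc $(e,u)$ in (a) is new because $u\notin R$, and the arc $(e,\bar e)$ in (b) is new because $\bar e\notin R$. It remains to check (H2). Note that every minimizer of $f$ that contains $e$ contains $R$.

In case (b) we have $\|z\|\le n\varepsilon=\omega/(2n)$. By (5) for $f_R$, every consistent $Z\supseteq R$ satisfies
$$f(Z)\ge f(R)-\omega/(2n)>m\ge\min f.$$
So no minimizer contains $e$, and (H2) is preserved.

In case (a), if a set $Z$ in the domain of $f_R$ omits $u$, then (5) gives
$$f_R(Z)\ge-\|z\|+d_z(u)>-\|z\|+\varepsilon\ge\min f_R.$$
Consequently,
$$\text{every set minimizing } f \text{ among the consistent supersets of } R \text{ contains } u.\tag{9}$$
In particular, the arc $(e,u)$ leaves no minimizer of $f$.

For the arc $(\bar u,\bar e)$ we adapt the exchange argument of [7, Lemma 11] and [14]. Let $Z$ be a minimizer of $f$ containing $\bar u$, and let $Y$ minimize $f$ among the consistent supersets of $R$. Then $u\in Y$ by (9).

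Suppose that $Z\cap\bar R=\emptyset$. Then $R\subseteq Y\sqcup_tZ$ for all $t$, so $f(Y\sqcup_tZ)\ge f(Y)$. For $t<1/\beta$ the set $Y\sqcup_tZ$ omits $u$, and this inequality is strict by (9). Together with $f(Y\cap Z)\ge f(Z)$, this contradicts (1).

Hence $\bar w\in Z$ for some $w\in R$. Before the update, $H$ had a path from $e$ to $w$, and therefore by (H1) a path from $\bar w$ to $\bar e$. As $Z$ was closed, $\bar e\in Z$. So the arc $(\bar u,\bar e)$ leaves no minimizer either. $\square$
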